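# Approximation Schemes and a Percolation Threshold for Predisaster Planning in Low-Dimensional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In predisaster planning, the links of a road network fail independently, and a budget is spent on making some of them less likely to fail. The aim is to minimize the expected travel distance between given origins and destinations. The problem is inapproximable in general. We give a randomized quasi-polynomial time approximation scheme for undirected networks of constant doubling dimension and polynomially bounded integer lengths in which every link has a failure-free detour at most polylogarithmically longer than itself. The budget is never exceeded. Costs, probabilities and origin/destination pairs are otherwise arbitrary. We then dispense with the detours when links and street blocks are short, damage stays local, and few links lie in small cuts between origins and destinations.

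This yields a sharp threshold on the unit square grid. Suppose that every link survives with probability at least $p$, that penalties are polynomially bounded, and that no pair can be separated by $\log^2 n$ failures. For $p>1/2$ there is a quasi-polynomial approximation scheme. For $p<1/2$ it is NP-hard to achieve even a polynomial factor.

## Strengthening Large Road Networks

Peeta et al. (2010) asked which highway links should be retrofitted before an earthquake so that expected shortest paths afterwards are as short as possible. Schichl and Sellmann (2015) call this the Predisaster Transportation Network Preparation Problem (PTNP). Building on the scenario bundling of Prestwich, Laumanns, and Kawas (2013), they solve instances with up to about 150 investment decisions exactly. Their method enumerates routes and branches on links, and both steps can take exponential time. They also state that no constant approximation factor is possible unless P = NP.

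For large networks, Wu, Sheldon, and Zilberstein (2016) combine sampling with network design heuristics. An approximation scheme is known for a related reachability objective on trees, where travelers have no choice of route (Wu, Sheldon, and Zilberstein 2014). We know of no earlier approximation scheme for the PTNP on networks such as street grids.

We show that near-optimal planning is possible when the network is low-dimensional and failures can be bypassed locally. The running times below are quasi-polynomial for constant dimension, fixed accuracy and polynomially bounded integer lengths.

- If every link has a failure-free detour at most polylogarithmically longer than itself, we find a $(1+\varepsilon)$-optimal plan within the budget, for any number of origin/destination pairs (Theorem 6). Failures may also be correlated through a common magnitude (Theorem 9).
- No failure-free links are needed if penalties are polynomial, and link lengths, blocks, damaged areas and the set of bottleneck links have polylogarithmic size (Theorem 7).
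- On the square grid, with polynomial penalties and no small cuts between origins and destinations, the boundary between an approximation scheme and inapproximability is the percolation threshold $1/2$ (Theorem 8).

We start from the hierarchical decompositions with portals of Arora (1998) and Talwar (2004). Random failures put two obstacles in their way. First, a regional plan determines a probability distribution on matrices of portal distances. Tabulating such distributions takes time doubly exponential in the number of portals. We show that a short list of sampled matrices can stand in for the distribution.

Second, this replacement causes an additive error in every region. Since routes are chosen after the disaster, any region may affect a given trip. We prove by concentration of measure that each trip can be confined to a narrow corridor, and only errors in that corridor count.

## Problem Definition and Hardness

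**Definition 1.** *An instance of the PTNP has a connected undirected graph $G=(N,E)$ with $n$ nodes and $m$ links, possibly parallel. Link $e$ has a positive integer length $l(e)$, a cost $c(e)\ge0$, and survival probabilities $s(e)\le v(e)$. There is a budget $B$, and there are $k$ pairs $(o_h,d_h)$ of distinct nodes with weights $w_h\ge0$ and positive integer penalties $M_h$.*

*Under a plan $I\subseteq E$, links survive independently, with probability $v(e)$ if $e\in I$ and $s(e)$ otherwise. Let $\mathrm{dist}_F$ denote distance in the set $F$ of surviving links. The task is to minimize*
$$f(I)=\sum_h w_h\,\mathrm E_I\min\{\mathrm{dist}_F(o_h,d_h),M_h\}$$
*subject to $c(I)\le B$. The optimal value is $\mathrm{OPT}$.*

With unit weights, this is the objective of Schichl and Sellmann's integer program, which uses the routes shorter than the penalty. We write $\rho$ for distance in the intact network and put $D_h=\rho(o_h,d_h)$. Balls and diameters refer to $\rho$.

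**Definition 2.** *The network has doubling dimension at most $\delta$ if every ball can be covered by $2^\delta$ balls of half its radius. A link is safe if $s(e)=1$. The network has detour factor at most $\kappa$ if the ends of every link $e$ are joined by a safe path of length at most $\kappa\,l(e)$.*

We take $\delta$ and $\kappa$ to be given positive integers. The detour condition holds, for example, if surface streets back up the highways, or if damage slows a road by a factor of at most $\kappa$. Neither condition alone gives an approximation scheme.

**Theorem 1.** *The PTNP is APX-hard for detour factor 2 and a single destination.*

*Proof.* For some $\gamma>0$ it is NP-hard to distinguish graphs of maximum degree 3 with a vertex cover of size $B$ from those with none of size $(1+\gamma)B$ (Berman and Karpinski 1999). If there are $t$ edges, we may assume $B\ge t/3$.

Join each vertex to a new destination by a safe link of length 2, and by a link of length and cost 1 with $s=0$ and $v=1$. Replace each edge by an origin with penalty 3, joined to both ends by safe unit links. An origin pays 2 if the plan covers its edge, and 3 otherwise. So OPT is either $2t$ or at least $2t+\gamma t/3$. □

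**Definition 3.** *A $p$-grid instance is one where $G$ is a square grid with unit lengths and $s(e)\ge p$ for all $e$. It is well attached if no pair can be separated by removing at most $\log^2 n$ unsafe links.*

Being well attached models origins and destinations that are districts rather than single intersections. We use the following classical fact (Kesten 1980; Grimmett 1999, Theorem 6.75).

**(P)** For every $q<1/2$ there is $\mu>0$ with the following property. If the links of $\mathbb Z^2$ are open independently with probabilities at most $q$, then the open component of a given node has at least $j$ links with probability at most $e^{-\mu j}$, for all $j\ge1$.

**Theorem 2.** *Fix $p<1/2$ and an integer $a\ge4$. On well-attached $p$-grid instances with penalties $n^a$, it is NP-hard to approximate the PTNP within $n^{a-3}$. This holds with unit costs, unit weights and a single destination.*

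*Proof.* By increasing $p$ we may take it to be positive and rational. Given terminals in a $t\times t$ grid graph and $T\le t^2$, it is NP-hard to decide whether $T$ edges suffice to connect them (Garey and Johnson 1977). By enlarging the grid we may assume that $t$ is large.

Let $q=t(T+1)$. Refine the grid so that each old edge becomes a *road* of $5t(q+1)$ links. Then $n$ is polynomial in $t$. On each road, the links in positions $5t,10t,\dots,5tq$ are *gaps*, with $s=p$ and $v=1$. All other road links are safe. The remaining links are *side links*, with $s=v=p$. The budget is $qT$. One terminal is the destination and the others are origins.

Every terminal lies on a horizontal and a vertical safe segment of $t$ nodes. After fewer than $t$ links are removed, an intact column meets the origin's horizontal segment, and an intact row meets the destination's vertical segment. Hence the instance is well attached.

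If $T$ edges suffice, we invest in all gaps on their roads and obtain $f<n^2$.

Otherwise, fix any feasible plan. Call a road *weak* if at least $t$ of its gaps receive no investment. Every other road costs more than $tT$, so there are at most $T$ of them. Some pair $(o,d)$ is therefore not connected by non-weak roads.

A *side path* is a path of surviving side links. Call a gap *broken* if it fails and no side path with at most $t$ links joins nodes of its road on opposite sides of it. These events depend on disjoint sets of links, so they are independent.

Take $\mu$ from (P) for the probability $p$, and choose $j_0$ with $\sum_{j>j_0}e^{-\mu j}\le1/2$. Consider a gap without investment. With probability at least $(1-p)^{2j_0+1}$, it fails together with all side links at the $j_0$ road nodes before it. A side path that bypasses the gap from the $j$-th node before it has at least $j$ links. Conditional on those failures, (P) shows that no such path exists with probability at least $1/2$. Thus the gap is broken with probability bounded away from zero.

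For large $t$, with probability at least $1/2$, every weak road has a broken gap and no side path has more than $t$ links. Two road nodes joined by a side path then either lie on one road with no broken gap between them, or are joined by safe links through a nearby junction. Side paths therefore do not join different components of the roads minus their broken gaps. So $o$ and $d$ are disconnected, and $f\ge n^a/2\ge n^{a-1}$. □

## Formulation as a Portal Network

Until the end of the proof of Theorem 6, the network has doubling dimension at most $\delta$ and detour factor at most $\kappa$, and $0<\varepsilon\le1$. Then $\rho\le\mathrm{dist}_F\le\kappa\rho$. Pairs with $M_h<D_h$ contribute a constant and are dropped. Penalties above $\kappa D_h$ are lowered to $\kappa D_h$. With $\Gamma=\sum_hw_hD_h$, every plan now satisfies
$$\Gamma\le f(I)\le\kappa\Gamma .$$

Repeated halving shows that, for $R\ge r$, a ball of radius $R$ contains at most
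$$(4R/r)^\delta\tag{1}$$
nodes at mutual distances at least $r$. Put
$$L=1+\Big\lceil\log_2\sum_el(e)\Big\rceil,\qquad \beta=2\cdot12^\delta,\qquad K=\lceil1000\beta\kappa^3L/\varepsilon^2\rceil .$$

**Nets.** Let $N_{-1}=N_0=N$. For $1\le i\le L$, let $N_i$ be a maximal subset of $N_{i-1}$ with mutual distances at least $2^i$. Each node of $N_{i-1}$ chooses a nearest node of $N_i$ as its parent. Let $\pi_i(x)$ be the ancestor of $x$ in $N_i$. The *chain* $x=\pi_0(x),\dots,\pi_i(x)$ has $\rho$-length less than $2^{i+1}$. The net $N_L$ is a single node.

**Random clusters.** For each level $0\le i\le L$, fix an ordered maximal set of centers at mutual distances at least $R=K2^i$. Draw an integer radius uniformly from $[R,2R)$. Let the color $\chi_i(x)$ be the first center within that radius of $\pi_i(x)$.

A ball of radius $r\le R$ can be split only by centers within $3R$ of its own center. There are at most $12^\delta$ of them, and each splits it with probability at most $2r/R$. Allowing for the move from $x$ to $\pi_i(x)$, we get for every ball of radius $r$
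$$\Pr[\chi_i\text{ is not constant on the ball}]\le\frac\beta K\Big(\frac r{2^i}+2\Big).\tag{2}$$
The bound is trivial when $r+2^{i+1}>R$.

A *level-$i$ cluster* is a class of nodes that agree on $\chi_i,\dots,\chi_L$. The clusters form a tree with root $N$. A level-$i$ cluster $A$ has diameter at most $5K2^i$, and it contains $\pi_i(x)$ whenever it contains $x$. Its *portals* are the nodes of $A\cap N_i$. By (1), $A$ has at most $W=(40K)^\delta$ portals and at most $W$ children. Put $\sigma_i=5\kappa K2^i$.

**The portal network.** We define a network $H$ on $N$. Each level-$i$ cluster $A$ *owns* two kinds of links.

- It owns a safe link of length $\kappa\rho(x,y)$ between any two nodes $x,y\in A\cap N_{i-1}$.
- If $A$ is the lowest cluster containing both ends of $e=xy\in E$, it owns a copy of $e$, and we also say that it owns $e$. The copy joins $\pi_i(x)$ to $\pi_i(y)$ and survives exactly when $e$ does. Its length is $l(e)+\kappa\rho(x,\pi_i(x))+\kappa\rho(y,\pi_i(y))$, rounded up to a multiple of $2^i$.

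Let $H_A$ consist of the links of $H$ owned by $A$ and its descendants. It meets the rest of $H$ only at portals of $A$. Let $X_A$ be the random matrix of distances between these portals in the surviving part of $H_A$. Every surviving link of $H$ can be traced in $F$ at no greater length. Hence, for distinct portals,
$$2^i\le\rho(x,y)\le\mathrm{dist}_F(x,y)\le X_A(x,y)\le\sigma_i .$$

**The new objective.** Let $i_h$ be the largest $i\ge0$ with $2^i\le\varepsilon D_h/(16\kappa)$, or 0 if there is none. In either case $\varepsilon D_h/(32\kappa)<2^{i_h}\le D_h$. If $o_h$ and $d_h$ lie in one cluster $A$ of level $i=i_h$, we say that $h$ is *settled at $A$*, and we put
$$g_h=\min\big\{M_h,\ \kappa\rho(o_h,\pi_i(o_h))+X_A(\pi_i(o_h),\pi_i(d_h))+\kappa\rho(d_h,\pi_i(d_h))\big\}.$$
Otherwise $g_h=M_h$. Let $g(I)=\sum_hw_h\mathrm E_I\,g_h$.

**Theorem 3.** *Every plan satisfies $g(I)\ge f(I)$. For each fixed plan, the expectation of $g(I)-f(I)$ over the random clusters is at most $\varepsilon\Gamma$.*

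*Proof.* The first claim follows by tracing routes in $F$. For the second, fix $F$ and a pair $h$, and write $D=D_h$ and $i=i_h$. Let $P$ be a shortest surviving route, of length $\ell\in[D,\kappa D]$.

By (2), the probability that some $\chi_j$ with $j\ge i$ is not constant on $P$ is at most $(\beta/K)(64\kappa^2/\varepsilon+4L)$. Since $g_h\le\kappa D$, this event contributes at most $0.07\varepsilon D$. Otherwise $P$ lies in one level-$i$ cluster $A$, and we turn it into a walk in $H_A$.

For $j<i$, group the nodes of $P$ into *$j$-pieces* according to $\lfloor z/2^j\rfloor$, where $z$ is the distance from $o_h$ along $P$. Pieces of different levels are nested. A *$j$-joint* is a link of $P$ between different $j$-pieces. A $j$-piece or $j$-joint is *split* if $\chi_j$ is not constant on it.

A split $j$-piece that lies in no higher split piece is contained in one cluster of level $j+1$. We cross it on safe links: up the chain of its first node to level $j+1$, across, and down the chain of its last node. This costs at most $17\kappa2^j$.

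Consider a link $e$ of $P$ that is inside no split piece. If it is owned at level 0, its copy has the same ends and length. If it is owned at level $j+1$, then $\chi_j$ differs at its ends, so it is a split $j$-joint. Using its copy and the two chains adds at most $18\kappa2^j$ to its length.

There are at most $2\ell/2^j$ pieces and $\ell/2^j$ joints of level $j$, and the joints have total length at most $\ell$. By (2), the expected number that are split is at most $9\beta\ell/(K2^j)$. The expected added length over all levels is therefore at most $162\kappa\beta L\ell/K\le0.17\varepsilon D$.

Finally, extending the walk to the two portals and paying the two access terms in $g_h$ costs nothing if $i=0$. Otherwise it costs at most $8\kappa2^i\le\varepsilon D/2$. The three contributions sum to less than $\varepsilon D$. Average over $F$ and sum over the pairs. □

## Interchangeable Plans

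Prestwich, Laumanns, and Kawas (2013) merge scenarios that give the same shortest path length. We merge regional plans that have nearly the same effect on every trip through the region. Put
$$\alpha=\frac{\varepsilon}{4\kappa(L+1)},\qquad \lambda=\Big\lceil\frac{1200\kappa^2K^2}{\alpha^2}\ln\frac{4(n+2)^2}{\alpha}\Big\rceil,\qquad \eta=\frac{\alpha}{10\kappa K(12\lambda)^\delta}.$$

**Definition 4.** *A subplan for a level-$i$ cluster $A$ is a set of links whose copies lie in $H_A$. A context for $A$ is a graph $Y$ with fixed nonnegative lengths that contains the portals of $A$ and two further nodes $o,d$, which are connected in $Y$. Its response $\phi_Y(X)$ to a matrix $X$ is the distance from $o$ to $d$ after adding a link of length $X(x,y)$ between any two portals $x,y$. Subplans $J,J'$ are interchangeable if, for every context $Y$,*
$$|\mathrm E_J\,\phi_Y(X_A)-\mathrm E_{J'}\,\phi_Y(X_A)|\le\eta\sigma_i .$$

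The next proof uses the sampling argument by which Althöfer (1994) and Lipton and Young (1994) sparsify mixed strategies.

**Theorem 4.** *After one random sampling step, every subplan can be given a signature of $(W/\eta)^{O(1)}$ bits, in time $\exp((W/\eta)^{O(1)})$ times a polynomial in the input size. With probability at least $0.95$, all subplans of a common cluster that have equal signatures are interchangeable.*

*Proof.* Rescale so that $\sigma_i=1$. We first reduce the contexts to a finite set.

Add links of length 1 between all portals, and replace $Y$ by its distance matrix on the portals and $o,d$. This changes no response to $X_A$. Let $a$ and $b$ be the distances from $o$ and $d$ to their nearest portals. If $Y(o,d)\le a+b$, the response is constant and we can ignore $Y$.

Otherwise, subtract $a$ from the links between $o$ and the portals, $b$ from those between $d$ and the portals, and $a+b$ from the link $od$. Every simple route becomes shorter by exactly $a+b$. All lengths and responses now lie in $[0,1]$.

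Let $\theta=\eta/(8(W+1))$. A simple route has at most $W+1$ links. Rounding either $Y$ or $X$ down to multiples of $\theta$ therefore changes a response by at most $\eta/8$. Call the rounded contexts *tests*. There are at most $\tau=(1+1/\theta)^{(W+2)^2}$ of them.

Draw $O(\eta^{-2}(m+\log(\tau nL)))$ independent uniform vectors $U\in[0,1]^E$. Each defines a scenario for every plan: link $e$ survives if $U_e$ is at most its survival probability. By Hoeffding's inequality and a union bound, with probability at least $0.95$ all sample mean responses are within $\eta/8$ of their expectations, for all clusters, subplans and tests.

Let $q=\lceil64\eta^{-2}\ln(2\tau)\rceil$. The signature of $J$ is the lexicographically first list of $q$ rounded matrices whose mean response to each test is within $\eta/4$ of the sample mean for $J$. To see that such a list exists, draw $q$ of the sampled matrices with replacement. They are accurate to $\eta/8$ on all tests with positive probability, because $2\tau e^{-2q(\eta/8)^2}<1$. Rounding them costs another $\eta/8$. We find the first list by exhaustive search.

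The signature determines the expected response of every context up to $\eta/8+\eta/8+\eta/4=\eta/2$. Equal signatures therefore imply interchangeability. □

Adding the error $\eta\sigma_i$ over all clusters of a level would be far too costly. The next theorem shows that all of them can nevertheless be changed at once. We use the following form of the convex distance inequality (Talagrand 1995).

**(T)** Let $\mathcal A,\mathcal B$ be events in a finite product space. Suppose each outcome in $\mathcal B$ has a set of at most $r$ coordinates on which it differs from every outcome in $\mathcal A$ in at least $j$ places. Then $\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-j^2/(4r)}$.

Both this kind of concentration and the cutting of routes at waypoints are familiar from first-passage percolation (Talagrand 1995; Alexander 1997).

**Theorem 5.** *Let plans $I,I'$ agree on all links owned above level $i$, and let their restrictions to each level-$i$ cluster be interchangeable. Then every pair with $i_h>i$ satisfies*
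$$\mathrm E_{I'}\,g_h\le\mathrm E_I\,g_h+4\alpha\kappa D_h .$$

*Proof.* We may assume that $h$ is settled, say at $A^*$. Write $D=D_h$, $\sigma=\sigma_i$ and $R=\lambda2^i$, so that $R\ge\sigma$. Condition on the states of all links owned above level $i$. These have the same distribution under both plans.

Now $g_h$ is a function $\Phi(X)$ of the independent matrices $X=(X_A)$ of the level-$i$ clusters in $A^*$. It is the distance between copies $o,d$ of $o_h,d_h$ in a network on $(A^*\cap N_i)\cup\{o,d\}$ with two kinds of links:

- *Matrix links* join portals of a common cluster $A$ and have lengths $X_A(x,y)\in[2^i,\sigma]$.
- *Fixed links* are the surviving links of $H_{A^*}$ owned above level $i$, the two access links, and a link $od$ of length $M_h\le\kappa D$.

Every link is at least as long as the $\rho$-distance between its ends. For a set $S$ of clusters, let $\Phi_S$ be the distance when matrix links outside $S$ are deleted. Then $\Phi\le\Phi_S\le\kappa D$. We will find a *corridor* $S$, not depending on $X$, such that
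$$|S|\le2\kappa\frac D{2^i}(12\lambda)^\delta\qquad\text{and}\qquad\mathrm E_I\Phi_S\le\mathrm E_I\Phi+3\alpha\kappa D.\tag{3}$$

If $R>\kappa D$, take the clusters with a portal within $R$ of $o_h$. Then $\Phi_S=\Phi$, and (3) follows from (1) and $D\ge2^i$. So assume $R\le\kappa D$.

*Concentration.* For nodes $x,y$ of this network, let $Z_{xy}$ be the minimum of their distance and $3R$. If $Z_{xy}(X)\le a<3R$, a shortest path uses matrix links of at most $3\lambda$ clusters. Suppose another outcome differs from $X$ in $j$ of those clusters. Follow the path, and whenever it is about to use a matrix link of a changed cluster, jump directly to its last node in that cluster. There are at most $j$ jumps, so the new distance is at most $a+j\sigma$. By (T), for all $a$ and all $t>0$,
$$\Pr[Z_{xy}\le a]\,\Pr[Z_{xy}\ge a+t]\le\exp\big(-t^2/(12\lambda\sigma^2)\big).$$

Under $I$, the probability that $Z_{xy}$ deviates from its median by at least $\alpha R/2$ is thus at most
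$$4\exp\big(-\alpha^2\lambda/(1200\kappa^2K^2)\big)\le\alpha/(n+2)^2 .$$
Call $X$ *typical* if no $Z_{xy}$ deviates that much. Then $X$ is typical with probability at least $1-\alpha$.

*The corridor.* Let $X^\circ$ minimize $\Phi$ among typical outcomes. Cut its shortest route into links longer than $R$, which must be fixed links, and *stretches* of length at most $2R$. To do so, end a stretch when its length reaches $R$, when a long link comes next, or when the route ends. There are at most $1+\kappa D/R\le2\kappa D/R$ stretches. Let $S$ consist of the clusters with a portal within $3R$ of the start of a stretch. The size bound in (3) follows from (1).

Let $X$ be any typical outcome, and consider a stretch of length $\ell$ from $x$ to $y$. Then $Z_{xy}(X)<\ell+\alpha R<3R$. The corresponding shortest path stays within $3R$ of $x$, so it uses only clusters in $S$. Joining these paths with the long links gives
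$$\Phi_S(X)\le\Phi(X^\circ)+2\alpha\kappa D\le\Phi(X)+2\alpha\kappa D .$$
Atypical outcomes contribute at most $\alpha\kappa D$. This proves (3).

*The exchange.* Switch the clusters in $S$ from $I$ to $I'$ one at a time. Given all matrices except $X_A$, the function $\Phi_S$ is the response of a context for $A$. Each switch therefore costs at most $\eta\sigma$. Since $|S|\eta\sigma\le\alpha\kappa D$,
$$\mathrm E_{I'}\Phi\le\mathrm E_{I'}\Phi_S\le\mathrm E_I\Phi_S+\alpha\kappa D\le\mathrm E_I\Phi+4\alpha\kappa D .$$
Averaging over the conditioning completes the proof. □

The corridor may depend on the states of the links owned above level $i$. This matters because a single long bridge can decide the whole route. The algorithm never has to find the corridors.

## Approximation Results

### Networks With Safe Detours

**Theorem 6.** *Suppose the network has doubling dimension at most $\delta$ and detour factor at most $\kappa$. A randomized algorithm returns a plan $I$ with $c(I)\le B$ that satisfies $f(I)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $0.7$. Its running time is*
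$$\exp\big((2^\delta\kappa L/\varepsilon)^{O(\delta)}\big)$$
*times a polynomial in the input size, where $L=1+\lceil\log_2\sum_el(e)\rceil$.*

*Proof.* The algorithm first prepares a few choices for the links owned by each cluster, and then combines them bottom-up.

*Menus.* At level $i$, copies that are loops or longer than $\sigma_i$ affect no distance, and we never invest in them. Group the other links owned by a cluster into *bundles* whose copies have the same ends and length. A cluster has at most $5\kappa KW^2$ bundles. All that matters about a bundle is whether one of its links survives.

Let $\zeta=\varepsilon/(\kappa m)$. For each bundle we build a *menu* of investment sets by knapsack-style trimming. Process its links one at a time, extending every current set with and without the new link. Classify the sets by the probability that all processed links fail, using intervals of width $\zeta$. Keep a cheapest set in each class.

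The menu has at most $1+1/\zeta$ entries. By induction, any investment in a bundle of $j$ links has a substitute on the menu that costs no more and changes the failure probability by at most $j\zeta$. Substituting in all bundles changes the joint distribution of their states by at most $m\zeta$ in total variation. It therefore changes $g$ by at most $\varepsilon\Gamma$.

*Scores.* For a subplan $J$ of $A$, let $g_A(J)$ be the sum of $w_h\mathrm E_J\,g_h$ over the pairs settled at or below $A$. Let $\Gamma_A$ be the sum of $w_hD_h$ over these pairs. We sample as in Theorem 4. With probability at least $0.95$, a sample of size $O((\kappa/\alpha)^2(m+\log(nL)))$ estimates every $g_A(J)$ within $\alpha\Gamma_A$.

The *score* of $J$ is its estimate, rounded down to a multiple of $\alpha\Gamma_A$, or zero if $\Gamma_A=0$. There are at most $1+\kappa/\alpha$ scores. If $J'$ scores no higher than $J$, then $g_A(J')\le g_A(J)+3\alpha\Gamma_A$.

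*The dynamic program.* A *candidate* for $A$ is the union of one entry from the list of each child and one menu entry for each bundle of $A$. The list of $A$ keeps a cheapest candidate for each combination of signature and score. At the root, we return an entry of least score among those within the budget.

Both $W$ and $1/\eta$ are $(2^\delta\kappa L/\varepsilon)^{O(\delta)}$. Theorem 4 bounds the list sizes. A candidate combines at most $W$ list entries and $5\kappa KW^2$ menu entries, and $\log_2m\le L$. The running time follows.

*The guarantee.* Let $I^*$ be optimal. By Theorem 3 and Markov's inequality, $g(I^*)\le\mathrm{OPT}+5\varepsilon\Gamma$ with probability at least $0.8$. With probability at least $0.7$, both sampling steps succeed as well.

Obtain $I_{-1}$ from $I^*$ by dropping useless links and substituting menu entries. For $i=0,\dots,L$, the restriction of $I_{i-1}$ to each level-$i$ cluster is a candidate. Replace each restriction by the list entry with the same signature and score, and call the result $I_i$. Costs never increase, so $I_L$ is a root entry within the budget. This holds whatever the random choices were.

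In step $i$, the scores control the pairs settled at levels up to $i$, and Theorem 5 controls those settled higher. Unsettled pairs contribute a constant. Hence $g(I_i)\le g(I_{i-1})+4\alpha\kappa\Gamma$. All $L+1$ steps together cost at most $\varepsilon\Gamma$. The final choice by score costs at most $3\alpha\Gamma\le\varepsilon\Gamma$. The output satisfies
$$f(I)\le g(I)\le\mathrm{OPT}+8\varepsilon\Gamma\le(1+8\varepsilon)\mathrm{OPT}.$$
Run the algorithm with $\varepsilon/8$ in place of $\varepsilon$. □

### Networks Without Safe Detours

We now allow every link to fail and pairs to be disconnected.

**Definition 5.** *A block system is a family of cycles, called blocks, that spans the cycle space of $G$ over $\mathrm{GF}(2)$. Two failed links are adjacent if they lie on a common block. The connected components under this relation are the damaged areas. An $r$-bottleneck of a pair is a minimal set of links that separates it and consists of at most $r$ unsafe links.*

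In a plane network, the bounded faces give a block system.

**Theorem 7.** *Let $G$ be simple, with doubling dimension at most $\delta$ and a block system. Let $M$ be the largest penalty. Suppose we are given positive integers $\Delta,r,b$ such that:*

1. *Every link has length at most $\Delta$ and lies on at most $\Delta$ blocks, and every block has at most $\Delta$ links.*
2. *Without investment, the probability that some damaged area has more than $r$ links is at most $\varepsilon/M$.*
3. *At most $b$ links belong to $r$-bottlenecks.*

*Then a randomized algorithm returns a plan within the budget that has value $(1+O(\varepsilon))\mathrm{OPT}$ with probability at least $2/3$. Its running time is $\exp((2^\delta\Delta rb\log n/\varepsilon)^{O(\delta)})$ times a polynomial in $M$ and the input size.*

The proof adds artificial safe links, a device used in the study of distances in percolation (Garet and Marchand 2010). It justifies them by a cycle space argument in the manner of Timár (2013).

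*Proof.* Form $G^+$ by giving every link $e$ a safe twin of length $l(e)+r\Delta^3$. This network has the same metric $\rho$ and detour factor at most $\kappa=1+r\Delta^3$. Write $\mathrm{dist}^+_F$ for its distances after the disaster. We claim that, in a scenario where all damaged areas have at most $r$ links:

- (a) A connected pair has $\mathrm{dist}_F=\mathrm{dist}^+_F$.
- (b) A pair is disconnected exactly when all links of one of its $r$-bottlenecks fail.

For (a), take a shortest route in $G^+$ and let $P$ be the underlying path in $G$. If $P$ has $j$ failed links, the route has length $l(P)+jr\Delta^3$. Let $Q$ be a surviving path in $G$ with the same ends. Over $\mathrm{GF}(2)$, write $P+Q$ as a sum of blocks. Let $S_1$ be the sum of those blocks that meet a damaged area met by $P$, and let $S_2$ be the sum of the others. Then
$$P+S_1=Q+S_2 .$$

The right side contains no link of a damaged area met by $P$. The left side contains no link of any other damaged area, since a block meets at most one. So this link set survives. Its only nodes of odd degree are the ends of $P$, so it contains a path between them. Its total length is at most $l(P)+jr\Delta^3$. Thus $\mathrm{dist}_F\le\mathrm{dist}^+_F$, and the reverse inequality is immediate.

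For (b), let $(o,d)$ be disconnected and let $C$ be the set of links leaving the surviving component of $o$. Each block meets $C$ in an even number of links, all in one damaged area. Thus the part of $C$ in each damaged area meets every block, and hence every cycle, evenly. A path from $o$ to $d$ meets $C$ oddly, so it meets one of these parts oddly. Then every path from $o$ to $d$ meets that part oddly. The part separates the pair and contains an $r$-bottleneck. The converse is clear.

We now reduce to Theorem 6. Drop the pairs with $M_h<D_h$, so that $\Gamma=\sum_hw_hD_h\le\mathrm{OPT}$. Find the set $E_0$ of bottleneck links by trying all sets of at most $r$ links. Let $t_h=M_h$ if a bottleneck of $h$ fails completely, and let $q_h$ be the probability of that event. Otherwise let $t_h=\min\{\mathrm{dist}^+_F(o_h,d_h),M_h\}$. Investment only shrinks damaged areas. By (a), (b) and condition 2, $\mathrm E\,t_h$ is within $\varepsilon\le\varepsilon D_h$ of the true expected cost of $h$, under every plan.

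Let $D_0=b\kappa/\varepsilon$. Call a pair *near* if it has a bottleneck and $D_h\le D_0$. Changing the states of the links in $E_0$ changes $\mathrm{dist}^+_F$ by at most $b\kappa$. So for a pair that is not near, $\mathrm E\,t_h$ is within $\varepsilon D_h$ of
$$q_hM_h+(1-q_h)\,\mathrm E\min\{\mathrm{dist}^+_F(o_h,d_h),M_h\}.\tag{4}$$
Define $\tilde f$ by using $\mathrm E\,t_h$ for near pairs and (4) for the others. Then $|\tilde f-f|\le2\varepsilon\Gamma$ for every plan.

A shortest intact route of a near pair meets $E_0$. Hence its $t_h$ depends only on $E_0$ and the links inside balls of radius $2\kappa D_0$ around the ends of links in $E_0$. Call this set of links $E_1$. By (1), $|E_1|\le b+2b(8\kappa D_0)^{2\delta}$.

Try every affordable investment in $E_1$. It fixes the terms of the near pairs. It also fixes all $q_h$, which we compute by enumerating the states of $E_0$. What remains of $\tilde f$ is a nonnegative constant plus a PTNP objective on $G^+$, with weights $w_h(1-q_h)$ and with the probabilities on $E_1$ frozen. Apply Theorem 6 with the remaining budget.

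The trial that agrees with an optimal plan on $E_1$ yields a plan of value $(1+O(\varepsilon))\mathrm{OPT}$ with probability at least $0.7$. Each trip costs between 1 and $M$. So $O(M^2\varepsilon^{-2}(|E_1|+1))$ samples per trial estimate all the resulting values of $f$ within $1\pm\varepsilon$ with probability $0.99$. Return the plan with the best estimate. □

### Street Grids

**Theorem 8.** *Fix $p$ and an integer $a\ge4$, and consider well-attached $p$-grid instances with penalties at most $n^a$.*

1. *If $p>1/2$, then for every fixed $\varepsilon>0$ a $(1+\varepsilon)$-optimal plan within the budget can be found in randomized quasi-polynomial time.*
2. *If $p<1/2$, approximation within $n^{a-3}$ is NP-hard.*

*Part 1 also holds for instances that are not well attached, provided the number of pairs is polylogarithmic in $n$.*

*Proof.* Part 2 is Theorem 2. For part 1, we may assume that $n$ is large. Apply Theorem 7 with the unit squares as blocks, $\Delta=4$ and $\delta=O(1)$.

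Declare a link of the dual lattice open if the link crossing it fails. This has probability at most $1-p<1/2$. Each damaged area lies in one open dual component. By (P), condition 2 holds with $r=O(\log(n/\varepsilon))$. Since $r\le\log^2n$, a well-attached instance has no $r$-bottlenecks, and we take $b=1$.

In a general instance, removing an $r$-bottleneck leaves two connected sides. It touches at most $r$ rows and $r$ columns, and all intact rows and columns lie on one side. The other side therefore has at most $r^2$ nodes, and it contains an origin or a destination. All bottleneck links thus lie within distance $r^2$ of the $2k$ terminals, and $b=O(kr^4)$ suffices. □

### Correlated Failures

Schichl and Sellmann also consider dependent failures. We treat dependence through a common cause $Z$ that investment does not affect. Its finite distribution is listed in the input. Given $Z=z$, links survive independently with probabilities $s_z(e)$ or $v_z(e)$. Safe links survive for every $z$.

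**Theorem 9.** *Assume doubling dimension at most $\delta$ and detour factor at most $\kappa$. If $Z$ takes $t$ values, Theorem 6 holds with the exponent of its running time multiplied by $t$. If $Z$ is a magnitude, meaning that all $s_z(e)$ and $v_z(e)$ are nonincreasing in $z$, Theorem 6 holds as stated for any number of values.*

*Proof.* Theorem 3 was proved scenario by scenario and is unchanged. Give each subplan one signature for each value of $Z$, enlarging the samples so that all are accurate together. Trim menus by the vector of $t$ conditional failure probabilities, and sample $Z$ as well when computing scores. Apply Theorem 5 and the menu estimate conditionally on $Z$. This proves the first claim.

For a magnitude, the conditional objective of any plan is nondecreasing in $z$ and lies in $[\Gamma,\kappa\Gamma]$. Replace $Z$ by a uniform choice among its quantiles at $1/t,2/t,\dots,1$. This replaces the integral of a monotone function by a Riemann sum, and so changes $f$ by at most $\kappa\Gamma/t$. Take $t=\lceil\kappa/\varepsilon\rceil$, apply the first claim, and rescale $\varepsilon$. □

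## Conclusion

We gave a quasi-polynomial approximation scheme for the PTNP on low-dimensional networks with short safe detours and polynomially bounded lengths. It respects the budget and enumerates no routes. We extended it to local damage with few bottlenecks and to a common earthquake magnitude. On well-attached grid instances with polynomial penalties, approximability changes exactly at the percolation threshold.

The exponents in our running times are large, and we make no claim of practical efficiency. We leave open whether polynomial time is possible, what happens at $p=1/2$, and whether planarity can replace bounded dimension in Theorem 6.
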